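# AN IMPLICIT-FUNCTION THEOREM FOR GENERALIZED EQUATIONS WITH NONCONVEX SOLUTION SETS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We are concerned with the generalized equation

$$0\in f_0(x)+T(x), \tag{1.1}$$

in which $f_0$ is a locally Lipschitzian function from an open set $N\subset\mathbb R^n$ into $\mathbb R^n$ and $T$ is a maximal monotone operator on $\mathbb R^n$. When $T$ is the normal-cone operator $\partial\psi_C$ of a closed convex set $C$, (1.1) is a variational inequality. Given a compact set $X_0$ of solutions, we ask whether the perturbed problem

$$0\in f(p,x)+T_p(x) \tag{1.2}$$

has solutions near $X_0$ for all $p$ near a value $p_0$ at which (1.2) reduces to (1.1).

Robinson [19, Th. 1] proved that it does, with an upper Lipschitz estimate, when $T_p\equiv T$ and $f$ is continuously differentiable in $x$. He assumed that the linearizations of (1.1) at the points of $X_0$ have uniformly upper Lipschitzian inverses, that each has exactly $X_0$ as its solution set, and that $f_0'$ is positive semidefinite on $X_0$. These assumptions force $X_0$ to be convex. The later version [20] relaxes monotonicity but retains convexity of $X_0$.

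We shall remove convexity and replace semidefiniteness by a sharp inequality. To each $z\in X_0$ we attach an error-bound modulus $\lambda(z)$ and a number $\sigma(z)$ measuring the local failure of monotonicity; in Robinson's setting $\sigma(z)=0$. Our main theorem says that if $\lambda(z)$ is finite and $\sigma(z)\lambda(z)<\frac12$ at each point of $X_0$, then $X_0$ is a neighborhood retract, and *a connected component of $X_0$ survives all continuous perturbations of $f_0$ and $T$ if and only if its Euler characteristic is not zero.* For convex $X_0$ the condition $\sigma(z)\lambda(z)<1$ suffices. Neither strict inequality can be relaxed to a weak one.

The necessity assertion uses perturbations which may move $T$ and which change $f_0$ by a uniformly small amount. Within Robinson's narrower class of perturbations we prove necessity only for components that are $C^1$ manifolds without boundary.

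Estimates for perturbed solutions near a nonisolated solution, when such solutions exist, are well understood [2], [5], [9]. Existence is usually obtained from degree theory [7, Ch. 5], [10], [17]. There a nonzero degree is assumed, or is deduced from additional structure such as isolatedness of the solution together with a matrix condition, or the $P_0$ property [6]. The contribution here is to compute the degree of a possibly nonconvex and nonsmooth solution set from two pointwise moduli, and to find the exact range in which the formula holds.

Several ingredients are borrowed. The relation between essential sets and the fixed-point index goes back to O'Neill [15]. Computing the index of an attractor by a Lefschetz number is a classical device [8]. Demichelis and Ritzberger [3] identified the index of an asymptotically stable component of Nash equilibria with its Euler characteristic, although under our hypotheses $X_0$ need not attract the flow of $-(f_0+T)$. Instead we use a proximal step, whose contraction under an error bound is known from [12], [14] and, without monotonicity, from [13], [18]. A different Euler-characteristic formula, for the degree of a subdifferential at an isolated zero, appears in [16].

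Section 2 states the results and proves the main one. Section 3 proves the others and gives examples showing sharpness. Section 4 applies the theory to a penalty method.

**2. Main results.** Throughout, $B$ is the closed Euclidean unit ball, $M:=f_0+T$, and $\Gamma:=\operatorname{graph}M$. The set $X_0\subset N$ is a nonempty compact set of solutions of (1.1). We write $d[x,A]$ for the distance from $x$ to $A$, and $d(x):=d[x,X_0]$.

DEFINITION 1: For $z\in X_0$, let $\lambda(z)$ be the infimum of the numbers $\ell>0$ such that

$$d(x)\le \ell\|y\| \tag{2.1}$$

for all $(x,y)\in\Gamma$ in some neighborhood of $(z,0)$, with $\inf\emptyset=+\infty$. Let $\sigma(z)$ be the infimum of the numbers $s>0$ such that

$$\langle y-y',x-x'\rangle\ge -s\|x-x'\|^2 \tag{2.2}$$

for all $(x,y),(x',y')\in\Gamma$ in some neighborhood of $(z,0)$.

Finiteness of $\lambda(z)$ means that $M$ is metrically subregular at $z$ for $0$ and that all solutions near $z$ belong to $X_0$. The number $\sigma(z)$ is always finite. If $f_0$ is $C^1$ and $f_0'(z)+\sigma I$ is positive semidefinite, with $\sigma\ge0$, then $\sigma(z)\le\sigma$. If also $T=\partial\psi_C$ with $C$ polyhedral, semidefiniteness is needed only on the span of the critical cone at $z$, since that cone contains $x-z$ for $(x,y)\in\Gamma$ near $(z,0)$ [5, Lemma 2E.4].

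DEFINITION 2: A *perturbation* of (1.1) consists of a topological space $P$, a point $p_0\in P$, a continuous function $f:P\times N\to\mathbb R^n$ with $f(p_0,\cdot)=f_0$, and maximal monotone operators $T_p$ with $T_{p_0}=T$, such that $p\mapsto(I+T_p)^{-1}(w)$ is continuous for each $w$. It is *smooth* if $T_p\equiv T$ and the partial derivative $f_2$ with respect to $x$ exists and is continuous on $P\times N$. A component $K$ of $X_0$ is *persistent* if, for every perturbation and every $\varepsilon>0$, (1.2) has a solution in $K+\varepsilon B$ for all $p$ in some neighborhood of $p_0$.

The smooth perturbations are those considered in [19]. We denote by $\chi$ the Euler characteristic in rational singular homology.

THEOREM 1: *Suppose that for each $z\in X_0$,*

$$\lambda(z)<+\infty\quad\text{and}\quad \sigma(z)\lambda(z)<\tfrac12 .$$

*Then:*

1) *$X_0$ is a retract of a neighborhood in $\mathbb R^n$. It has finitely many components, each with finite-dimensional rational homology.*

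2) *A component $K$ of $X_0$ is persistent if and only if $\chi(K)\ne0$.*

3) *The number $\lambda:=\sup_{z\in X_0}\lambda(z)$ is finite. There is $\delta>0$ such that for every perturbation the multifunction*

$$\Sigma(p):=\{x\in X_0+\delta B\mid 0\in f(p,x)+T_p(x)\}$$

*is upper semicontinuous, with $\Sigma(p_0)=X_0$. If the perturbation is smooth, then for each $\varepsilon>0$ and all $p$ near $p_0$,*

$$\Sigma(p)\subset X_0+(\lambda+\varepsilon)\alpha_0(p)B,\qquad \alpha_0(p):=\max_{z\in X_0}\|f(p,z)-f_0(z)\| .$$

In particular, $\Sigma(p)$ is nonempty for $p$ near $p_0$ as soon as one component has $\chi\neq0$. For a simple illustration, take $n\ge2$, $T=0$ and $f_0(x)=(\|x\|^2-1)x$. The unit sphere satisfies the hypotheses with $\sigma(z)=0$, and it is persistent exactly when $n$ is odd.

Theorem 1 contains [19, Th. 1]. Under the hypotheses made there, $X_0$ is compact and convex, so $\chi(X_0)=1$, and $\sigma(z)=0$. Let $(x,y)\in\Gamma$ be near $(z,0)$, and let $Lf$ be the linearization of $f_0$ at the projection of $x$ on $X_0$. Then $(Lf+T)(x)$ contains $y+Lf(x)-f_0(x)$, whose norm is at most $\|y\|+o(d(x))$. If $\ell$ is the upper Lipschitz modulus assumed in [19], it follows that $d(x)\le\ell\|y\|+o(d(x))$, so $\lambda(z)\le\ell$.

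The next theorem gives two situations in which the hypothesis can be weakened.

THEOREM 2: *Conclusions 1) and 2) also hold under either of the following assumptions, and conclusion 3) holds under the first.*

a. *Each point sufficiently near $X_0$ has a unique nearest point in $X_0$ (as when $X_0$ is convex), and for each $z\in X_0$ one has $\lambda(z)<+\infty$ and $\sigma(z)\lambda(z)<1$.*

b. *Near $X_0$ the derivative $f_0'$ exists and is Hölder continuous with exponent $\nu\in(0,1]$, and on $X_0$ it is positive semidefinite. Further, for some $\ell>0$ and $q>1/(1+\nu)$, one has $d(x)\le\ell\|y\|^q$ for all $(x,y)\in\Gamma$ near $X_0\times\{0\}$.*

For manifolds, the criterion is necessary even for very special perturbations.

THEOREM 3: *Under the hypotheses of Theorem 1, let $K$ be a component of $X_0$ which is a $C^1$ submanifold of $\mathbb R^n$ without boundary, with $\chi(K)=0$. Then there are a polynomial map $g$ and a neighborhood of $K$ in which $0\in f_0(x)+p\,g(x)+T(x)$ has no solution for any sufficiently small $p>0$.*

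We shall use the standard facts about resolvents, Yosida approximations and Minty's parametrization [21, Ch. 12]. The Brouwer degree of $F$ on $V$ at $0$ is written $\deg(F,V)$. Besides invariance of domain, we need two topological results.

*Lefschetz–Hopf theorem* [4, VII.6]. If $Q\subset\mathbb R^n$ is a compact polyhedron and $G:Q\to\operatorname{int}Q$ is continuous, then $\deg(I-G,\operatorname{int}Q)=\sum_j(-1)^j\operatorname{tr}(G_*|H_j(Q))$.

*Hopf extension theorem* [11, Ch. 3, §6]. Let $O\subset\mathbb R^n$ be bounded, open and connected, with smooth boundary. If $F$ is continuous on $\operatorname{cl}O$ and nonzero on $\partial O$, and $\deg(F,O)=0$, then $F|_{\partial O}$ has a continuous nowhere vanishing extension to $\operatorname{cl}O$.

On taking $y=0$, we see that each of our sets of hypotheses excludes other solutions near $X_0$. We therefore fix $\delta>0$ so that $W:=X_0+\delta B$ lies in $N$ and contains no solution of (1.1) outside $X_0$. Let $L>0$ be a Lipschitz constant for $f_0$ on $W$. For a component $K$, put $V_r(K):=\{x\mid d[x,K]<r\}$.

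LEMMA 1: *Let $r_0>0$ and $\theta\in[0,1)$. Suppose $G:X_0+r_0B\to\mathbb R^n$ is continuous and satisfies*

$$\|G(u)-u\|\le d(u),\qquad d(G(u))\le\theta\, d(u). \tag{2.3}$$

*Then conclusion 1) holds, and $\deg(I-G,V_r(K))=\chi(K)$ for each component $K$ and all small $r>0$.*

PROOF: The map $G$ carries $X_0+r_0B$ into itself, and its fixed-point set is $X_0$. Since $\|G^{k+1}(u)-G^k(u)\|\le\theta^kr_0$, the iterates converge uniformly to a retraction $\rho$ onto $X_0$. As a compact retract of an open set, $X_0$ is locally connected and has finitely many components.

Choose $r_1\in(0,r_0]$ so that distinct components are more than $3r_1$ apart. For $u\in K+r_1B$, a point of $X_0$ nearest to $G(u)$ is within $3r_1$ of $K$, and so belongs to $K$. Thus $G(K+r_1B)\subset K+\theta r_1B$. Let $Q$ be a finite union of cubes from a fine grid, with

$$K+\theta r_1B\subset\operatorname{int}Q,\qquad Q\subset K+r_1B.$$

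Then $G(Q)\subset\operatorname{int}Q$, and $\rho$ retracts $Q$ onto $K$. In particular, $K$ has finite-dimensional homology.

Let $i:K\to Q$ be the inclusion. For large $k$ the segment from $G^k(u)$ to $\rho(u)$ lies in $Q$ for every $u\in Q$, so $G_*^k=(i\rho)_*$ on $H_j(Q)$. Hence $G_*^{k+1}=G_*^k$, and every eigenvalue of $G_*$ is $0$ or $1$. Therefore

$$\operatorname{tr}G_*=\operatorname{tr}G_*^k=\operatorname{tr}(i\rho)_*=\operatorname{tr}(\rho i)_*=\dim H_j(K).$$

The Lefschetz–Hopf theorem and excision complete the proof.

We shall construct $G$ by a proximal step whose length depends on the point, under the following condition.

(A) There are $r_0,\eta>0$, $\theta\in(0,1)$, and a bounded, continuous, positive function $s$ on $\{u\mid 0<d(u)\le r_0\}$ such that for each such $u$, with $r:=d(u)$:

- (A1) inequality (2.2) holds with $s=s(u)$ on $\Gamma\cap[(u+2rB)\times\eta B]$;
- (A2) if $(x,y)\in\Gamma$, $\|x-u\|\le r$ and $\|y\|\le 2rs(u)$, then $d(x)\le\theta r$.

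With $\bar s:=\sup s$, we may decrease $r_0$ so that $3r_0\le\delta$, $2r_0\bar s<\eta$ and $2Lr_0\le\eta$, and we shall always do so. We also note, by expanding a square, that if $(x,y)$ and $(z,0)$ satisfy (2.2) then

$$\frac{\|y\|}{2s}\le\Big\|x+\frac{y}{2s}-z\Big\|. \tag{2.4}$$

LEMMA 2: *Under (A) there is a continuous $G$ on $X_0+r_0B$ satisfying (2.3), such that $2s(u)(u-G(u))\in M(G(u))$ whenever $u\notin X_0$.*

PROOF: With $R:=(I+T)^{-1}$, the map $w\mapsto(Rw,\ f_0(Rw)+w-Rw)$ is a homeomorphism of the open set $R^{-1}(N)$ onto $\Gamma$. So $\Gamma$ is a topological $n$-manifold. Also, $\Gamma\cap(W\times\mathbb R^n)$ is closed.

Fix $u$ with $0<r:=d(u)\le r_0$. Write $s:=s(u)$, and let $z\in X_0$ be nearest to $u$. Define

$$\Gamma_u:=\{(x,y)\in\Gamma\mid \|x-u\|<2r,\ \|y\|<\eta\},\qquad \Psi(x,y):=x+\frac y{2s}.$$

If two points of $\Gamma_u$ have the same image under $\Psi$, then $y-y'=-2s(x-x')$, and (A1) forces them to coincide. By invariance of domain, $\Psi(\Gamma_u)$ is open. It contains $z=\Psi(z,0)$.

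Suppose that $v=\Psi(x,y)$ lies on the segment $[z,u]$, with $(x,y)\in\Gamma_u$. By (2.4), $\|v-x\|=\|y\|/(2s)\le\|v-z\|$, so

$$\|x-u\|\le\|v-z\|+\|v-u\|=r,\qquad\|y\|\le2rs.$$

These two inequalities define a compact subset of $\Gamma_u$. Hence $\Psi(\Gamma_u)\cap[z,u]$ is closed as well as relatively open in $[z,u]$, and so it contains $u$.

It follows that there is exactly one $x\in u+rB$ with $2s(u-x)\in M(x)$. Call it $G(u)$, and put $G(u):=u$ on $X_0$. Then (2.3) follows from (A2). Continuity at points of $X_0$ follows from (2.3). At other points it follows from uniqueness and the closedness of $\Gamma\cap(W\times\mathbb R^n)$. This proves the lemma.

For $\tau>0$, the zeros of

$$\Phi_\tau(u):=u-(I+\tau T)^{-1}(u-\tau f_0(u))$$

are the solutions of (1.1), and $\Phi_\tau(u)$ is jointly continuous in $(\tau,u)$. If $X_0$ has finitely many components, the integer

$$\operatorname{ind}K:=\deg(\Phi_\tau,V_r(K))$$

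is therefore independent of $\tau$ and of small $r$. The next lemma lets us compare $\Phi_\tau$ with $I-G$.

LEMMA 3: *Let $\tau L\le\frac12$, and let $r:=d(u)>0$ satisfy $3r\le\delta$ and $2Lr\le\eta$. Assume that (2.2) holds with the constant $s$ on $\Gamma\cap[(u+2rB)\times\eta B]$. Let $(u-b,\beta b)\in\Gamma$, where $0<\|b\|\le r$ and $0\le\beta r\le\eta$. If $\Phi_\tau(u)=-tb$ with $t\ge0$, then*

$$t\le\tau L,\qquad (\tau^{-1}-L-s)\,t+\beta\le s, \tag{2.5}$$

*and there is $(x_1,y_1)\in\Gamma$ with $\|x_1-u\|\le tr$ and $\|y_1\|\le(\tau^{-1}+L)tr\le\eta$.*

PROOF: Put $x:=u-b$ and $x_1:=u+tb$. We have

$$-\tau^{-1}tb-f_0(u)\in T(x_1),\qquad \beta b-f_0(x)\in T(x),\qquad x_1-x=(1+t)b.$$

Monotonicity of $T$ gives

$$(\tau^{-1}t+\beta)\|b\|^2\le-\langle f_0(u)-f_0(x),b\rangle\le L\|b\|^2,$$

so $t\le\tau L\le\frac12$. Thus $x_1\in W$, and $y_1:=-\tau^{-1}tb+f_0(x_1)-f_0(u)$ belongs to $M(x_1)$ and satisfies the stated bound. Applying (2.2) to $(x_1,y_1)$ and $(x,\beta b)$, and dividing by $1+t$, we obtain

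$$-s(1+t)\|b\|^2\le\langle y_1-\beta b,b\rangle\le[(L-\tau^{-1})t-\beta]\,\|b\|^2 .$$

This is the second inequality in (2.5), and the proof is complete.

LEMMA 4: *If $X_0$ has finitely many components, then a component $K$ is persistent if and only if $\operatorname{ind}K\neq0$.*

PROOF: Take any $r>0$ so small that $K+2rB$ lies in $W$ and meets no other component, and put $V:=V_r(K)$. For any perturbation, the function

$$(p,x)\mapsto x-(I+T_p)^{-1}(x-f(p,x)) \tag{2.6}$$

is jointly continuous, because resolvents are nonexpansive. Its zeros are the solutions of (1.2), and at $p_0$ it equals $\Phi_1$. For $p$ near $p_0$ its degree on $V$ is thus $\operatorname{ind}K$. If this is nonzero, (1.2) has a solution in $V$. Since $r$ may be arbitrarily small, $K$ is then persistent.

Now suppose $\operatorname{ind}K=0$. We first pass to a single-valued problem with a connected zero set. Extend $f_0|_W$ to a bounded Lipschitzian map $\hat f$ on $\mathbb R^n$. For small $\varepsilon>0$, $S_\varepsilon:=I-\varepsilon\hat f$ is a homeomorphism of $\mathbb R^n$ which moves points by $O(\varepsilon)$. Hence $g_\varepsilon:=\hat f\circ S_\varepsilon^{-1}$ converges uniformly to $\hat f$ as $\varepsilon\downarrow0$.

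Let $T^\varepsilon$ be the Yosida approximation of $T$. It is a continuous monotone function on $\mathbb R^n$, and $y=T^\varepsilon(x)$ if and only if $y\in T(x-\varepsilon y)$. If $w=x+y$ with $y\in T(x)$, then $(I+T^\varepsilon)^{-1}(w+\varepsilon y)=x+\varepsilon y$, so

$$\|(I+T^\varepsilon)^{-1}(w)-x\|\le2\varepsilon\|y\|.$$

Thus the resolvents of $T^\varepsilon$ converge pointwise to that of $T$. The function $F_\varepsilon:=g_\varepsilon+T^\varepsilon$ vanishes at $S_\varepsilon z$ exactly when $-\hat f(z)\in T(z)$. For small $\varepsilon$, its zeros in $\operatorname{cl}V$ therefore form the compact connected set $S_\varepsilon K\subset V$.

The functions $\Theta_\varepsilon(x):=x-(I+T^\varepsilon)^{-1}(x-g_\varepsilon(x))$ converge to $\Phi_1$ uniformly on $\operatorname{cl}V$. Moreover,

$$F_\varepsilon(x)=\Theta_\varepsilon(x)+T^\varepsilon(x)-T^\varepsilon(x-\Theta_\varepsilon(x)),$$

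so $\langle F_\varepsilon,\Theta_\varepsilon\rangle\ge\|\Theta_\varepsilon\|^2$. It follows that $\deg(F_\varepsilon,V)=\deg(\Theta_\varepsilon,V)=0$ for small $\varepsilon$.

Choose a connected open set $O\supset S_\varepsilon K$ with smooth boundary, such that $\operatorname{cl}O\subset V$ and $\|F_\varepsilon\|\le\varepsilon$ on $\operatorname{cl}O$. (A component of a regular superlevel set of a suitable smooth cutoff function will do.) By excision $\deg(F_\varepsilon,O)=0$. Hopf's theorem gives a nowhere vanishing extension $E$ of $F_\varepsilon|_{\partial O}$ to $\operatorname{cl}O$. Multiplying $E$ by $\min\{1,\varepsilon/\|E\|\}$, we may assume $\|E\|\le\varepsilon$. Put $E:=F_\varepsilon$ on the rest of $\operatorname{cl}V$.

Then $E$ is continuous and has no zero in $\operatorname{cl}V$. On that set, $e_\varepsilon:=E-T^\varepsilon-f_0$ satisfies

$$\|e_\varepsilon\|\le2\varepsilon+\sup\|g_\varepsilon-\hat f\|.$$

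Extend $e_\varepsilon$ continuously to $\mathbb R^n$ with the same bound. Take $P:=\{0\}\cup\{1/k\mid k\ge k_0\}$ with $k_0$ large and $p_0:=0$. For $p\ne0$ set $f(p,\cdot):=f_0+e_p$ and $T_p:=T^p$. This is a perturbation, and for $p\ne0$ the problem (1.2) has no solution in $\operatorname{cl}V$. So $K$ is not persistent, which proves Lemma 4.

PROPOSITION 1: *Under (A), conclusions 1) and 2) hold, and $\operatorname{ind}K=\chi(K)$ for each component $K$.*

PROOF: Take $G$ from Lemma 2. Lemma 1 gives conclusion 1). Choose $\tau>0$ with $\tau L\le\frac12$ and $\tau^{-1}\ge L+\bar s$. For small $r$ and $u\in\partial V_r(K)$, put $b:=u-G(u)\neq0$.

If $\Phi_\tau(u)=-tb$ for some $t\ge0$, then Lemma 3 with $\beta=2s(u)$ yields $2s(u)\le s(u)$, which is false. Hence the linear homotopy between $\Phi_\tau$ and $I-G$ has no zero on $\partial V_r(K)$. By Lemma 1, $\operatorname{ind}K=\chi(K)$, and Lemma 4 gives conclusion 2).

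PROOF OF THEOREM 1: By compactness there are open sets $O_1,\dots,O_m\subset W$ covering $X_0$, a number $\eta>0$, and positive numbers $\ell_i,s_i$ such that

$$\text{(2.1) holds with }\ell_i\text{ and (2.2) holds with }s_i\text{ on }\Gamma\cap(O_i\times\eta B), \tag{2.7}$$

and $\theta:=\max_i2s_i\ell_i<1$. Choose continuous functions $\varphi_i\ge0$, with compact supports in the $O_i$, whose sum is $1$ near $X_0$. Put $s(u):=\sum_i\varphi_i(u)s_i$.

Take $r_0$ so small that this sum is $1$ on $X_0+r_0B$, that $2r_0\max_is_i<\eta$, and that $\varphi_i(u)>0$ implies $u+2r_0B\subset O_i$. Given $u\in X_0+r_0B$, there are indices $i,j$ with $\varphi_i(u)>0$, $\varphi_j(u)>0$ and $s_i\le s(u)\le s_j$. The index $i$ gives (A1). The index $j$ gives (A2), because for $(x,y)$ as in (A2),

$$d(x)\le\ell_j\|y\|\le2\ell_js_jr\le\theta r.$$

Conclusions 1) and 2) now follow from Proposition 1.

For 3) we use only the finiteness of the $\lambda(z)$, following the argument of [19]. Clearly $\lambda\le\max_i\ell_i$ and $\Sigma(p_0)=X_0$. By continuity of (2.6), the graph of $\Sigma$ is closed. Its range lies in the compact set $W$, so $\Sigma$ is upper semicontinuous.

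Let the perturbation be smooth and let $\varepsilon>0$. By compactness, (2.1) holds with $\ell=\lambda+\varepsilon/2$ at all points of $\Gamma$ in some neighborhood of $X_0\times\{0\}$. For $p$ near $p_0$ and $x\in\Sigma(p)$, the point $(x,\ f_0(x)-f(p,x))\in\Gamma$ lies in that neighborhood. Put

$$\gamma(p):=\max_{x\in W}\|f_2(p,x)-f_2(p_0,x)\|.$$

The mean value inequality, on the segment from $x$ to a nearest point of $X_0$, gives

$$d(x)\le(\lambda+\varepsilon/2)\,[\alpha_0(p)+\gamma(p)\,d(x)].$$

As $\gamma(p)\to0$ when $p\to p_0$, we get $d(x)\le(\lambda+\varepsilon)\alpha_0(p)$ for $p$ near $p_0$. This completes the proof.

**3. Special cases and sharpness.** We first prove the two remaining theorems of Section 2.

PROOF OF THEOREM 2: Assume (a). The nearest-point map $\pi$ is continuous near $X_0$, so Lemma 1 applies with $G=\pi$ and $\theta=0$. Choose a cover as in (2.7), now with $s_i\ell_i<1$. Take $\tau>0$ so small that $\tau L\le\frac12$ and, for every $i$,

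$$\ell_is_i(1+\tau L)<(1-\tau L)\,[1-\tau(L+s_i)]. \tag{3.1}$$

For small $r$, each $u\in\partial V_r(K)$ satisfies $d(u)=r$ and $u+2rB\subset O_i$ for some $i$. Put $b:=u-\pi(u)$, and suppose that $\Phi_\tau(u)=-tb$ with $t\ge0$. Lemma 3 with $\beta=0$ gives $t/\tau\le s_i/[1-\tau(L+s_i)]$, together with a point $(x_1,y_1)\in\Gamma\cap(O_i\times\eta B)$ for which

$$(1-\tau L)r\le(1-t)r\le d(x_1)\le\ell_i\|y_1\|\le\ell_i(1+\tau L)(t/\tau)\,r .$$

This contradicts (3.1). Hence $\operatorname{ind}K=\deg(I-\pi,V_r(K))=\chi(K)$, and Lemma 4 gives 2). The proof of 3) is unchanged.

Now assume (b), and let $c>0$ be a Hölder constant for $f_0'$ near $X_0$. Put $s(u):=c\,(3d(u))^\nu$. For small $r=d(u)$, every point of $u+2rB$ is within $3r$ of $X_0$. So $f_0'+s(u)I$ is positive semidefinite on that ball, and (A1) holds. For $(x,y)$ as in (A2),

$$d(x)\le\ell\,(2\cdot3^\nu c)^q\,r^{(1+\nu)q}\le r/2$$

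when $r$ is small. Thus (A) holds, and Proposition 1 finishes the proof.

PROOF OF THEOREM 3: A compact connected manifold without boundary whose Euler characteristic is zero has a continuous unit tangent field, by another theorem of Hopf [22, §39]. Let $v$ be such a field on $K$. Retain $O_i,s_i,\ell_i,\theta$ from the proof of Theorem 1. Choose $\varepsilon>0$ with $\varepsilon<(1-\theta)(1-\varepsilon)$, and a polynomial map $g$ with $\|g+v\|\le\varepsilon$ on $K$. Let $K+rB$ lie in $W$ and meet no other component.

If the assertion fails for this neighborhood, there are $p_k\downarrow0$ and $x_k\in K+rB$ with $y_k:=-p_kg(x_k)\in M(x_k)$. We may assume that $x_k$ converges. Its limit $z$ solves (1.1), so $z\in K$. Choose $i$ with $z\in O_i$, put $t_k:=p_k/(2s_i)$, and let $z_k\in X_0$ be nearest to $x_k$. Then $z_k\to z$, and $z_k\in K$ for large $k$. A $C^1$ parametrization of $K$ near $z$ provides points

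$$z_k'=z_k+t_kv(z)+o(t_k)\in K.$$

By (2.4), for large $k$,

$$t_k\|g(x_k)\|\le\|x_k-t_kg(x_k)-z_k'\|\le d(x_k)+t_k\|g(x_k)+v(z)\|+o(t_k).$$

Also $d(x_k)\le\ell_i\|y_k\|\le\theta t_k\|g(x_k)\|$. Dividing by $t_k$ and passing to the limit, we find $(1-\theta)\|g(z)\|\le\varepsilon$. Since $\|g(z)\|\ge1-\varepsilon$, this contradicts the choice of $\varepsilon$, and the theorem is proved.

Each of the three numerical thresholds is exact.

PROPOSITION 2: *Conclusion 2) can fail if $\sigma(z)\lambda(z)<\frac12$ in Theorem 1, $\sigma(z)\lambda(z)<1$ in Theorem 2a, or $q>1/(1+\nu)$ in Theorem 2b is replaced by the corresponding weak inequality. In each case a connected $X_0$ with $\chi(X_0)\ne0$ is destroyed by a smooth perturbation.*

PROOF: For Theorem 1, let $X_0\subset\mathbb R^2$ be the union of two externally tangent circles, so that $\chi(X_0)=-1$. Orient the circles so that their unit tangents agree at the point of contact. Extend the resulting continuous field to a continuous $w:\mathbb R^2\to\mathbb R^2$ of compact support, with modulus of continuity $\omega$. For a smooth probability density $\varphi$ supported in $B$, put

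$$m(x,r):=\int w(x-r\xi)\varphi(\xi)\,d\xi,\qquad v(x):=m(x,d(x)),\qquad F(x):=d(x)v(x).$$

The function $v$ is bounded and continuous, and equals $w$ on $X_0$. For $r>0$, $m$ is smooth and $r\|m'(x,r)\|=O(\omega(r))$, because the differentiated kernels have integral zero. Hence $F$ is locally Lipschitzian off $X_0$, and almost everywhere

$$F'(x)=v(x)\nabla d(x)^T+O(\omega(d(x))).$$

This derivative is bounded, and $\|F\|=O(d)$. So $F$ is Lipschitzian on $\mathbb R^2$, say with constant $\Lambda$.

Let $d$ be differentiable at $x\notin X_0$, and let $z$ be the nearest point of $X_0$. Then $\nabla d(x)$ and $w(z)$ are orthonormal, and $v(x)-w(z)\to0$ uniformly as $d(x)\to0$. For orthonormal $a,b$ one has $\langle a,\xi\rangle\langle b,\xi\rangle\ge-\frac12\|\xi\|^2$. Consequently, for each $s>\frac12$, $F'+sI$ is positive semidefinite almost everywhere near $X_0$. Thus $F+sI$ is monotone on small discs centered on $X_0$.

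Now take $f_0(x):=-\Lambda x$ and $T:=F+\Lambda I$, which is maximal monotone. Then $M=F$, and $\sigma(z)\le\frac12$ on $X_0$. Also $\lambda(z)=1$, since $\|v\|=1$ on $X_0$. Choose a polynomial map $g$ with $\langle g,v\rangle>0$ on a neighborhood of $X_0$. In that neighborhood, for every $p>0$,

$$\langle F+pg,v\rangle=d\,\|v\|^2+p\langle g,v\rangle>0.$$

So the perturbation $f(p,x):=f_0(x)+pg(x)$ leaves no solution there.

For Theorem 2a, take $n=1$, $f_0(x)=-x$, $T=\partial\psi_{[0,\infty)}$ and $X_0=\{0\}$. Then $\sigma(0)=\lambda(0)=1$, but $0\in-x-p+T(x)$ has no solution for $p>0$.

For Theorem 2b, take $n=1$, $f_0(x)=|x|^{1+\nu}$, $T=0$ and $X_0=\{0\}$. The error bound holds with $q=1/(1+\nu)$, but $f_0+p$ has no zero for $p>0$. This proves Proposition 2.

**4. An application: a penalty method for nonconvex constraints.** Let $C\subset\mathbb R^n$ be closed and convex, let $h:\mathbb R^n\to\mathbb R^m$ be $C^2$, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. We seek $x$ and $\mu$ with

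$$0\in F(x)+h'(x)^T\mu+\partial\psi_C(x),\qquad h(x)=0. \tag{4.1}$$

The quadratic penalty method replaces (4.1) by the variational inequalities

$$0\in F(x)+p^{-1}h'(x)^Th(x)+\partial\psi_C(x),\qquad p>0. \tag{4.2}$$

If $F$ is a gradient, solutions of (4.2) can be sought by minimization. For general $F$, it is not clear that (4.2) has any solution near the feasible set. Equilibria on nonconvex sets of nonzero Euler characteristic have been studied in [1]; our concern is the solvability of the subproblems (4.2). We assume no monotonicity of $F$ and no rank condition on $h'$.

THEOREM 4: *Suppose that $X_0:=\{x\in C\mid h(x)=0\}$ is nonempty and compact, and that for some $\gamma>0$ one has $d(x)\le\gamma\|h(x)\|$ for all $x\in C$ near $X_0$. Then conclusion 1) of Theorem 1 holds. If $K$ is a component of $X_0$ with $\chi(K)\ne0$, then for all small $p>0$ the problem (4.2) has a solution $x_p$ with $d[x_p,K]=O(p)$. The vectors $\mu_p:=h(x_p)/p$ are bounded, and every cluster point of $(x_p,\mu_p)$ as $p\downarrow0$ solves (4.1).*

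PROOF: Take $f_0:=h'^Th$ and $T:=\partial\psi_C$. Each $z\in X_0$ solves (1.1), and $f_0'(z)=h'(z)^Th'(z)$ is positive semidefinite, so $\sigma(z)=0$.

Let $(x,y)\in\Gamma$ with $x$ near $X_0$, and let $z\in X_0$ be nearest to $x$. We have $h'(x)(x-z)=h(x)+O(d(x)^2)$ and $d(x)^2\le\gamma d(x)\|h(x)\|$. Since $y-f_0(x)$ is normal to $C$ at $x$, it follows for small $d(x)$ that

$$\gamma\|y\|\,\|h(x)\|\ge\langle y,x-z\rangle\ge\langle h(x),h'(x)(x-z)\rangle\ge\tfrac12\|h(x)\|^2 .$$

Hence

$$\|h(x)\|\le2\gamma\|y\|,\qquad d(x)\le2\gamma^2\|y\|. \tag{4.3}$$

Thus Theorem 1 applies. The values of $\partial\psi_C$ are cones, so (4.2) is equivalent to $0\in f_0(x)+pF(x)+T(x)$. By persistence of $K$, for small $p>0$ this has a solution $x_p$ in any prescribed neighborhood of $K$. Choose a bounded neighborhood on which (4.3) holds and $d=d[\,\cdot\,,K]$. With $y=-pF(x_p)$, (4.3) gives the asserted bounds on $d[x_p,K]$ and $\mu_p$. Finally, the graph of $\partial\psi_C$ is closed, so we may pass to the limit in (4.2). This completes the proof.
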